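\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\s}{\mathfrak s}
\newcommand{\Bn}{\mathcal B_n}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Divide and Conquer Dynamic Programming in High Dimensions:\\ A Short Proof from One Oracle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

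\begin{document}
\maketitle

\begin{abstract}
Divide and Conquer Dynamic Programming (DCDP), due to Li, Wang and Rinaldo, locates change points by a penalized search on a coarse grid followed by a local refinement. Its guarantees are six theorems, one for each step in each of three models: sparse means, sparse linear regression and Gaussian precision matrices. We give a single short proof of all six. Both steps fit a step function under the same group penalty, so one oracle inequality controls both. The divide step then follows from one comparison of two partitions, with no case analysis. The conquer step follows from one maximal inequality, with no peeling. The signal conditions are the original ones, and several of the bounds improve. Two of the printed statements need a correction to be true. We show this by example and use the versions on which the original proofs rely.
\end{abstract}

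\section{Introduction}

Minimizing a sum of segment costs plus a penalty per segment is among the most accurate ways to find change points, but the exact search takes quadratic time. \citet{LWR}, henceforth LWR, proposed to search over a coarse grid and to recover the lost accuracy by refining each estimate locally. They called the method DCDP and proved that it attains sharp localization rates in three high-dimensional models.

The set-up is as follows. The data are $n\ge3$ independent observations, and the law of the $i$-th is governed by a parameter $\theta_i^*$. There are integers $0=\eta_0<\eta_1<\dots<\eta_{K+1}=n$, with $K\ge1$, such that $\theta^*$ is constant on each $(\eta_{k-1},\eta_k]$. The minimal spacing and the jump sizes are
\[
\Delta=\min_{1\le k\le K+1}(\eta_k-\eta_{k-1}),\qquad \kappa_k=\|\theta^*_{\eta_k+1}-\theta^*_{\eta_k}\|>0 .
\]
The task is to estimate $K$ and $\eta_1,\dots,\eta_K$.

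LWR treat each model separately. For the divide step they prove four structural lemmas about the estimated segments, according to how many change points these contain, and then count the segments by a further argument. For the conquer step they carry out a new analysis of the penalized fit and, in two of the models, derive and apply a finite-sample law of the iterated logarithm.

This paper replaces all of that by three observations.
\begin{enumerate}
\item The Lasso penalty of the divide step and the group penalty of the conquer step are the same norm, evaluated on step functions with one and with two pieces. One inequality (Proposition~\ref{prop:oracle}) shows that the excess loss of either fit behaves like its squared distance to $\theta^*$.
\item Summing this inequality over segments compares the estimated partition with the true one, rounded to the grid. The resulting display, \eqref{eq:master}, gives $\wh K\le K$, then $\wh K\ge K$, then the rate.
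\item The exponential moment bound behind the oracle inequality also makes the final scan a supermartingale with linear drift. Ville's inequality then gives an exponential tail.
\end{enumerate}
The three models are told apart only in a list of standard concentration bounds and in the verification of a few elementary inequalities.

\medskip\noindent{\bf Structure of the paper.}
Section~\ref{sec:method} recalls the algorithm. Section~\ref{sec:main} states the results and compares them with those of LWR. Section~\ref{sec:disc} lists what remains open. The complete proofs are in Appendices~\ref{app:fund}--\ref{app:conquer}, and they use no result from LWR.

\medskip\noindent{\bf Relevant literature.}
The analysis by cases in LWR follows \citet{WYR} and \citet{RWWWY}. The closest general result we know is Lemma~1 of \citet{QWWZ}; see also \citet{Reliever}. It deduces localization rates for the full dynamic program from conditions on the interval losses. It allows jumps of different orders, which we do not. It is proved by a case analysis on the type of interval, its conditions must be verified for each model, and it concerns neither the grid nor the refinement.

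The individual tools below are known. Comparing penalized costs globally to determine the number of change points goes back at least to \citet{Yao}. \citet{LSRT} showed that a small $\ell_2$ error forces an estimated jump near every true one, and Lemma~\ref{lem:two} is this observation. Centering the Lasso at the population minimizer of an interval that contains changes appears in \citet{LB}, in \citet{XWZY} and in LWR. The cone argument is that of \citet{BRT}, in the group form of \citet{LPTV}. Treating the plug-in scan as a perturbation of the scan with known parameters follows \citet{KFJS}, \citet{XWZY} and LWR, who also use exponential supermartingales, within a peeling argument. Our contribution is the arrangement of these tools into one short proof.

\medskip\noindent{\bf Notation.}
Intervals are sets of consecutive integers, and $\tau=\log(n\vee p)\ge1$. A matrix is treated as the vector of its entries, so $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are entrywise. The subgaussian and subexponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. For a sequence of parameters $f=(f_i)_{i\in I}$ with coordinates $f_{ij}$, put
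\[
\|f\|_I=\Big(\sum_{i\in I}\|f_i\|^2\Big)^{1/2},\qquad R_I(f)=\sum_j\Big(\sum_{i\in I}f_{ij}^2\Big)^{1/2}.
\]
A single parameter is identified with a constant sequence. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, may change from line to line. They depend only on $K,A,c_X,C_X,C_\F,C_\lambda,C_\zeta$, introduced below, and never on the constant $C_0$ of the theorems.

\section{Methodology}\label{sec:method}

Each model supplies a loss $\ell_i(\theta)$ for the $i$-th observation, a minimal length $m$ and penalty levels $\lambda,\zeta\ge0$. For an interval $I$ with $|I|\ge m$, let
\[
\wh\theta_I\in\argmin_\theta\Big\{\sum_{i\in I}\ell_i(\theta)+\lambda R_I(\theta)\Big\},\qquad \F(I)=\sum_{i\in I}\ell_i(\wh\theta_I).
\]
Here $R_I(\theta)=\sqrt{|I|}\,\|\theta\|_1$ is the Lasso penalty. If $|I|<m$, set $\F(I)=0$.

The grid is $\{\lfloor qn/(\Q+1)\rfloor:0\le q\le\Q+1\}$. Let $h$ be the largest distance from an integer in $[0,n]$ to the grid, so that $h\le n/(\Q+1)$.

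\begin{algo}[The divide step]\label{alg:divide}
Among all $N\ge0$ and all grid points $0=t_0<\dots<t_{N+1}=n$, minimize
\[
\sum_{k=0}^N\F((t_k,t_{k+1}])+\gamma N
\]
by dynamic programming. Output a minimizer $0=\wh\eta_0<\wh\eta_1<\dots<\wh\eta_{\wh K+1}=n$.
\end{algo}

\begin{algo}[The conquer step]\label{alg:conquer}
For $k=1,\dots,\wh K$, let $I=(a,b]$ with
\[
a=\lfloor(2\wh\eta_{k-1}+\wh\eta_k)/3\rfloor,\qquad b=\lceil(\wh\eta_k+2\wh\eta_{k+1})/3\rceil .
\]
\begin{enumerate}
\item Minimize $\sum_{i\in I}\ell_i(f_i)+\zeta R_I(f)$ over $t\in[a+m,b-m]$ and over sequences $f$ that are constant on $(a,t]$ and on $(t,b]$. Call the optimal split $\check\eta$ and the two values $\wh\theta_-$, $\wh\theta_+$.
\item Output $\wt\eta_k\in\argmin_{a<t<b}\big\{\sum_{a<i\le t}\ell_i(\wh\theta_-)+\sum_{t<i\le b}\ell_i(\wh\theta_+)\big\}$.
\end{enumerate}
\end{algo}

\begin{remark}[Conventions]
On sequences with two pieces, $R_I$ is the group penalty (2.1) of LWR. The restriction to pieces of length at least $m$ in Algorithm~\ref{alg:conquer} is the one stated in their Appendices F.4 and F.5. We index a change by the last time before it, and we count the final segment in $\Delta$. Ties may be broken arbitrarily.
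\end{remark}

\section{Main Results}\label{sec:main}

All three models are studied under the standing assumption of LWR.

\begin{assumption}\label{ass:gen}
The number $K$ is a constant, and $\kappa\le\kappa_k\le A\kappa$ for all $k$, where $A$ is a constant. The quantities $p,\s,\Delta,\kappa$ may vary with $n$.
\end{assumption}

Below, $0<c_X\le C_X$ are constants, and $C_\F,C_\lambda,C_\zeta$ are sufficiently large constants. Each model specifies a noise level $\sigma$ and an effective dimension $\s$.

\subsection{Changes in means}

\begin{assumption}[Model M]
We observe $X_i=\theta_i^*+\epsilon_i\in\R^p$. The entries of the $\epsilon_i$ are independent and centered, with $\psi_2$ norm at most $\sigma$. Each $\theta_i^*$ has at most $\s$ nonzero entries.
\end{assumption}

Take $\ell_i(\theta)=\|X_i-\theta\|^2$, $m=1$, $\lambda=C_\lambda\sigma\sqrt\tau$ and $\zeta=C_\zeta\sigma\sqrt\tau$.

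\subsection{Changes in regression coefficients}

\begin{assumption}[Model R]
We observe $X_i$ and $y_i=X_i^\top\theta_i^*+\epsilon_i$. The $X_i\sim N_p(0,\Sigma)$ and $\epsilon_i\sim N(0,\sigma_\epsilon^2)$ are all independent, and the eigenvalues of $\Sigma$ lie in $[c_X,C_X]$. Each $\theta_i^*$ has at most $\s$ nonzero entries. The number $\sigma$ satisfies $\sigma\ge\sigma_\epsilon\vee\max_k\kappa_k$.
\end{assumption}

Take $\ell_i(\theta)=(y_i-X_i^\top\theta)^2$, $m=C_\F\s\tau$, and $\lambda,\zeta$ as in Model M.

\subsection{Changes in precision matrices}

\begin{assumption}[Model G]
We observe independent $X_i\sim N_p(0,\Sigma_i)$. The eigenvalues of each $\Sigma_i$ lie in $[c_X,C_X]$, and $\theta_i^*=\Sigma_i^{-1}$.
\end{assumption}

Take $\ell_i(\theta)=X_i^\top\theta X_i-\log\det\theta$ for positive definite $\theta$, with $m=C_\F p\tau$ and $\lambda=\zeta=0$. Put $\s=p^2$ and $\sigma=1$.

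\subsection{Localization rates}

In each model, write $\Gamma=\sigma^2\s\tau$. The following two theorems hold in Models M, R and G under Assumption~\ref{ass:gen}, with $C_0$ a sufficiently large constant.

\begin{theorem}[Divide step]\label{thm:divide}
Suppose that
\begin{equation}\label{eq:gamma}
C_0(\Gamma+h\kappa^2)\le\gamma\le\Delta\kappa^2/C_0 .
\end{equation}
Then, with probability at least $1-n^{-3}$, we have $\wh K=K$ and $\max_k|\wh\eta_k-\eta_k|\lesssim\Gamma/\kappa^2+h$.
\end{theorem}

\begin{theorem}[Conquer step]\label{thm:conquer}
Suppose that \eqref{eq:gamma} holds and that $\Delta\kappa^2\ge C_0\sigma^2\s^2\tau^2$. Then for every $\alpha\in(0,1)$, with probability at least $1-(\alpha\vee n^{-1})$, we have $\wh K=K$ and
\[
\max_k|\wt\eta_k-\eta_k|\lesssim\frac{\sigma^2}{\kappa^2}\Big(\log\frac e\alpha+\frac{\sigma^2\s^2\tau^3}{\Delta\kappa^2}\Big).
\]
\end{theorem}

The proofs are in Appendices~\ref{app:divide} and~\ref{app:conquer}. With the tuning of LWR, the two theorems give their six.

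\begin{corollary}\label{cor}
Let $\Bn\to\infty$ with $\Bn\le\log^4n$. Take $\Q\ge4n\log^2(n)/\Delta$ and $\gamma=C_\gamma\Bn^{-1/2}\Delta\kappa^2$, for a constant $C_\gamma\ge2C_0$. For all large $n$ the following hold.
\begin{enumerate}
\item[(a)] {\rm (LWR, Theorems 3.3, 3.6, 3.9.)} In each model, if $\Delta\kappa^2\ge\Bn\sigma^2\s\tau$, then with probability at least $1-n^{-3}$ we have $\wh K=K$ and $\max_k|\wh\eta_k-\eta_k|\lesssim\Bn^{-1/2}\Delta$.
\item[(b)] {\rm (LWR, Theorems 3.4, 3.7.)} In Models M and R, if $\Delta\kappa^2\ge\Bn\sigma^2\s^2\tau^3$, then with probability at least $1-(\alpha\vee n^{-1})$ we have $\wh K=K$ and $\max_k|\wt\eta_k-\eta_k|\lesssim\sigma^2\kappa^{-2}\log(e/\alpha)$.
\item[(c)] {\rm (LWR, Theorem 3.10.)} In Model G, if $\Delta\kappa^2\ge\Bn p^4\tau^2$, then with probability at least $1-n^{-1}$ we have $\wh K=K$ and $\max_k|\wt\eta_k-\eta_k|\lesssim\kappa^{-2}\log n$.
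\end{enumerate}
\end{corollary}

\begin{proof}
In all three cases $\Gamma\le\Delta\kappa^2/\Bn$ and $h\le\Bn^{-1/2}\Delta$. Hence $\Gamma+h\kappa^2\le2\Bn^{-1/2}\Delta\kappa^2$, and \eqref{eq:gamma} holds once $\Bn\ge(C_0C_\gamma)^2$. Parts (a) and (b) follow. For (c), take $\alpha=1/n$. Since $p^4\le\Delta\kappa^2\le np/c_X^2$, we have $\tau\lesssim\log n$.
\end{proof}

\begin{remark}[Comparison of the bounds]
LWR ask that $\Bn$ diverge slowly, and their Appendix B takes $\Bn=\log n$. We use $\Bn\le\log^4n$ only to get $h\le\Bn^{-1/2}\Delta$. The bound in Theorem~\ref{thm:divide} does not involve $\gamma$. In Model R, the factor $\log(e/\alpha)$ improves on their squared logarithm, which is printed as $\log^2(1/\alpha)$ and derived as $\log^2(4/\alpha)$. In Model G, their proof uses a grid $p$ times finer than the stated one and analyzes a Frobenius loss in the last scan. Ours applies to the stated grid and to the likelihood.
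\end{remark}

\begin{remark}[Two necessary corrections]\label{rem:fix}
As printed, Theorems 3.3 and 3.6 of LWR set $\F(I)=0$ for $|I|<C_\F\s\tau$ and place no upper bound on $\kappa$. Read literally, both are false. If $n<C_\F\s\log p$, then every cost vanishes and $\wh K=0$, although a large $\kappa$ satisfies the signal condition.

For regression, the proofs in LWR assume $\kappa\le C_\kappa$, with constants that may depend on $C_\kappa$ and $\sigma_\epsilon$ (their Appendices D and F.4). That is Model R with $\sigma=\sigma_\epsilon\vee AC_\kappa$.

For means, bounding $\kappa$ does not help. Take one change at $n/2$, standard Gaussian noise, $\s=\kappa=1$, $p=\lceil e^{n/\log n}\rceil$, $\Bn=(\log n)/10$ and the tuning of LWR. Every grid cell is shorter than $C_\F\tau$, so the finest partition has objective $\gamma\Q\le n^2$. A partition with one break contains a long interval, whose cost is at least $\frac12\min_i\|X_i-X_{i+1}\|^2$. This exceeds $p/2$ with probability tending to one, so $\wh K\ne1$. We therefore take $m=1$ in Model M. This gives the residual sum of squares with which LWR compute when they prove their localization lemmas, and it needs no bound on $\kappa$. If no grid cell is shorter than $C_\F\s\tau$, the two versions of Algorithm~\ref{alg:divide} coincide.
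\end{remark}

\section{Discussion}\label{sec:disc}

The guarantees of DCDP rest on one fact: up to an error of order $\Gamma$, a fitted step function pays for its squared distance to the truth. The grid costs only the rounding term $h\kappa^2$, and the refinement needs only an $\ell_1$ bound on the two fitted parameters.

Two limitations of the original analysis remain. First, the global comparison uses that $K$ is bounded and that the jumps are of one order. Without this, local arguments such as that of \citet{QWWZ} seem more suitable. Second, the sharp rate is obtained under a signal condition with $\s^2$ in place of $\s$. LWR ask whether this can be weakened, and we do not settle that question.

\appendix
\bigskip
\begin{center}{\LARGE\bf Appendix}\end{center}

Appendix~\ref{app:fund} proves the oracle inequality. Appendix~\ref{app:divide} deduces Theorem~\ref{thm:divide}, and Appendix~\ref{app:conquer} deduces Theorem~\ref{thm:conquer}. The only outside results used are the following standard ones. The first three are in \citet[Sections 2.5--2.8, 4.2 and 4.4]{V}.
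\begin{itemize}
\item[(F1)] A centered $Y$ satisfies $\log\E e^{tY}\le Ct^2\|Y\|_{\psi_2}^2$ for all $t$, and $\log\E e^{tY}\le Ct^2\|Y\|_{\psi_1}^2$ for $|t|\le c/\|Y\|_{\psi_1}$. For any $Y,Z$ we have $\|YZ\|_{\psi_1}\le\|Y\|_{\psi_2}\|Z\|_{\psi_2}$. Centering increases either norm by at most a constant factor.
\item[(F2)] A sum of $r$ independent centered variables with $\psi_1$ norms at most $1$ is at most $C(\sqrt{rx}+x)$ in absolute value, with probability at least $1-2e^{-x}$. If the $\psi_2$ norms are at most $1$, the bound is $C\sqrt{rx}$.
\item[(F3)] There is a set of at most $9^p$ unit vectors $v\in\R^p$ over which $\|M\|_{\rm op}\le2\max_v|v^\top Mv|$ for every symmetric $M$.
\item[(F4)] \citep[Theorem 1]{RWY} If $X$ has $r$ independent $N_p(0,\Sigma)$ rows, then with probability at least $1-Ce^{-cr}$, for all $v$,
\[
\|Xv\|\ge\tfrac14\sqrt r\,\|\Sigma^{1/2}v\|-9\big(\max\nolimits_j\Sigma_{jj}\log p\big)^{1/2}\|v\|_1 .
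\]
\item[(F5)] \citep{Ville} A nonnegative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.
\end{itemize}
The constants in these five statements are absolute.

\section{Fundamental lemmas}\label{app:fund}

In Models M and R, divide the $X_i$ (respectively the $y_i$), $\lambda$ and $\zeta$ by $\sigma$, and divide $\gamma$ by $\sigma^2$. The estimated change points do not move. So we assume from now on that $\sigma=1$ and $\Gamma=\s\tau$. We have $\kappa\le1$ in Model R and $\kappa^2\le p/c_X^2$ in Model G. Therefore
\begin{equation}\label{eq:mk}
m\kappa^2\lesssim\Gamma\qquad\text{in Models R and G.}
\end{equation}

Define the excess losses
\[
w_i(\theta)=\ell_i(\theta)-\ell_i(\theta_i^*),\qquad W_I(f)=\sum_{i\in I}w_i(f_i).
\]
For an interval $J$, the expected loss $\E W_J(\theta)$ is minimized at
\[
\bar\theta_J=\frac1{|J|}\sum_{i\in J}\theta_i^*\ \ \text{(Models M, R)},\qquad
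\bar\theta_J=\Big(\frac1{|J|}\sum_{i\in J}\Sigma_i\Big)^{-1}\ \ \text{(Model G)},
\]
and $\E\nabla W_J(\bar\theta_J)=0$.

In Models M and R, let $\Theta$ be the convex hull of the $\theta_i^*$, and let $S$ be the union of their supports. In Model G, let $\Theta$ be the set of symmetric matrices with eigenvalues in $[1/(2C_X),2/c_X]$, and let $S$ be the set of all $p^2$ entries. In every model $\Theta$ is convex, it contains all $\theta_i^*$ and $\bar\theta_J$, and $1\le|S|\le(K+1)\s$.

\subsection{Concentration}

\begin{lemma}[One observation]\label{lem:one}
There is a constant $t_0>0$ such that the following hold for all $i$ and all $\theta\in\Theta$, with $u=\theta-\theta_i^*$.
\begin{enumerate}
\item[(a)] $\E w_i(\theta)\asymp\|u\|^2$, $\ \E e^{-t_0w_i(\theta)}\le e^{-c\|u\|^2}$ and $\E e^{t_0w_i(\theta)}\le e^{C\|u\|^2}$.
\item[(b)] $\|\E\nabla w_i(\theta)\|\lesssim\|u\|$. The centered entries of $\nabla w_i(\theta)$ have $\psi_1$ norm $\lesssim1$, and in Model M they have $\psi_2$ norm $\lesssim1$.
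\end{enumerate}
\end{lemma}

\begin{proof}
For (a), it is enough to show that $\E w_i\asymp\|u\|^2$ and that $\log\E e^{t(w_i-\E w_i)}\le Ct^2\|u\|^2$ for $|t|\le c$, and then to take $t_0$ small. In each model the second bound will follow from (F1).

\emph{Model M.} Here $w_i=\|u\|^2-2\epsilon_i^\top u$, a constant plus a sum of independent centered terms with $\psi_2$ norms at most $2|u_j|$. The gradient is $2u-2\epsilon_i$.

\emph{Model R.} Here $w_i=X_i^\top u\,(X_i^\top u-2\epsilon_i)$, with mean $u^\top\Sigma u$. Since $\|u\|\le K$, we have $\|w_i\|_{\psi_1}\lesssim\|u\|\lesssim1$. The gradient is $2X_i(X_i^\top u-\epsilon_i)$, with mean $2\Sigma u$.

\emph{Model G.} Let $1+a_1,\dots,1+a_p$ be the eigenvalues of $\Sigma_i^{1/2}\theta\Sigma_i^{1/2}$. They lie in $[c,C]$, and $\sum_ja_j^2=\|\Sigma_i^{1/2}u\Sigma_i^{1/2}\|^2\asymp\|u\|^2$. With independent standard Gaussians $g_j$,
\[
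w_i=\sum_j\big(a_j-\log(1+a_j)\big)+\sum_ja_j(g_j^2-1),
\]
and $a_j-\log(1+a_j)\asymp a_j^2$. The gradient is $X_iX_i^\top-\theta^{-1}$, with mean $\Sigma_iu\theta^{-1}$.

Part (b) follows from these three gradients and the product bound in (F1).
\end{proof}

Write $H_J(\theta,v)=W_J(\theta+v)-W_J(\theta)-\langle\nabla W_J(\theta),v\rangle$ for the Taylor remainder. It is nonnegative by convexity.

\begin{lemma}[The good event]\label{lem:event}
There is an event $\mathcal E$ of probability at least $1-n^{-3}$ on which the following hold for every interval $J\subset(0,n]$.
\begin{itemize}
\item[(E1)] For all $\theta\in\Theta$, $\ c\|\bar\theta_J-\theta^*\|_J^2-C\tau\le W_J(\bar\theta_J)\le C\|\theta-\theta^*\|_J^2+C\tau$.
\item[(E2)] For $\theta\in\{\bar\theta_J,\theta_1^*,\dots,\theta_n^*\}$, the norm $\|\nabla W_J(\theta)-\E\nabla W_J(\theta)\|_\infty$ is $\lesssim\tau\sqrt{|J|}$. It is $\lesssim\sqrt{\tau|J|}$ if $|J|\ge m$.
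\item[(E3)] For all $\theta$ and $v$, restricted in Model G to $\theta,\theta+v\in\Theta$, we have $H_J(\theta,v)\lesssim\tau|J|\,\|v\|_1^2$. If $|J|\ge m$, then also
\[
H_J(\theta,v)\ge c|J|\Big(\|v\|^2-\frac{\|v\|_1^2}{32|S|}\Big).
\]
\item[(E4)] In Model G, if $|J|\ge m$, then $\wh\theta_J\in\Theta$.
\item[(E5)] If $|J|<m$, then $|\sum_{i\in J}\ell_i(\theta_i^*)|\lesssim\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
We use $(n\vee p)^{O(1)}$ tail bounds. Each fails with probability at most $e^{-x}$, where $x$ is a large constant multiple of $\tau$, so a union bound finishes the proof.

(E1) By Lemma~\ref{lem:one}(a), independence and Markov's inequality,
\[
c\|\bar\theta_J-\theta^*\|_J^2-x\le t_0W_J(\bar\theta_J)\le C\|\bar\theta_J-\theta^*\|_J^2+x .
\]
Moreover $\|\bar\theta_J-\theta^*\|_J^2\lesssim\E W_J(\bar\theta_J)\le\E W_J(\theta)\lesssim\|\theta-\theta^*\|_J^2$ for every $\theta\in\Theta$.

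(E2) Apply (F2) to each entry, using Lemma~\ref{lem:one}(b). In Models R and G we have $m\ge\tau$.

(E3) In Model M, $H_J=|J|\,\|v\|^2$. In Model G, the second derivative of $-\log\det$ at $\vartheta\in\Theta$ in direction $v$ is $\|\vartheta^{-1/2}v\vartheta^{-1/2}\|^2\asymp\|v\|^2$, so $H_J\asymp|J|\,\|v\|^2$. In Model R, $H_J=\sum_{i\in J}(X_i^\top v)^2$, and the upper bound follows from $\max_{i,j}X_{ij}^2\lesssim\tau$. For $|J|\ge m$, (F4) gives
\[
H_J\ge\frac{c_X}{32}|J|\,\|v\|^2-81C_X\tau\|v\|_1^2 .
\]
Since $\tau\le(K+1)|J|/(C_\F|S|)$, this is the lower bound when $C_\F$ is large.

(E4) Let $\wh\Sigma_J=|J|^{-1}\sum_{i\in J}X_iX_i^\top$. Apply (F2) to the variables $(v^\top X_i)^2$, for each $v$ in (F3). This gives $\|\wh\Sigma_J-\E\wh\Sigma_J\|_{\rm op}\le c_X/2$, except with probability $2\cdot9^pe^{-c|J|}$, which is small enough because $|J|\ge C_\F p\tau$. Then $\wh\theta_J=\wh\Sigma_J^{-1}\in\Theta$.

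(E5) Model M has no such interval. In Model R the sum is $\sigma_\epsilon^2\chi^2_{|J|}$. In Model G it is $\chi^2_{p|J|}+O(p|J|)$. By (F2), $\chi_d^2\lesssim d+\tau$, and $d\lesssim\Gamma$ in both cases.
\end{proof}

\subsection{The oracle inequality}

Let $f_S$ be the sequence $f$ with its coordinates outside $S$ set to zero, so that $R_I(f)=R_I(f_S)+R_I(f_{S^c})$. The inequalities of Cauchy--Schwarz and Minkowski give
\begin{equation}\label{eq:R}
R_I(f_S)\le\sqrt{|S|}\,\|f\|_I,\qquad\sum_{i\in I}\|f_i\|_1^2\le R_I(f)^2 .
\end{equation}
If $g=g_S$, the triangle inequality gives
\begin{equation}\label{eq:dec}
R_I(g)-R_I(g+f)\le R_I(f_S)-R_I(f_{S^c}).
\end{equation}

\begin{proposition}\label{prop:oracle}
Suppose that $\mathcal E$ holds. Let $I$ be cut into one or two intervals, each of length at least $m$. Let $\wh f$ minimize $W_I(f)+\lambda R_I(f)$ over the sequences that are constant on each piece, and put $D=\|\wh f-\theta^*\|_I$. Then, for every $\Theta$-valued sequence $g$ that is constant on each piece,
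\begin{equation}\label{eq:oracle}
cD^2-C\Gamma\le W_I(\wh f)\le C\|g-\theta^*\|_I^2+C\Gamma .
\end{equation}
Moreover,
\begin{equation}\label{eq:oracleR}
R_I(\wh f-\theta^*)\lesssim\sqrt\s\,\big(D+\sqrt\Gamma\big).
\end{equation}
The same is true with $\zeta$ in place of $\lambda$.
\end{proposition}

\begin{proof}
Let $\bar f$ equal $\bar\theta_J$ on each piece $J$, and let $v=\wh f-\bar f$, with value $v_J$ on $J$. Then $W_I(\wh f)-W_I(\bar f)=T+H$, where
\[
T=\sum_J\langle\nabla W_J(\bar\theta_J),v_J\rangle,\qquad H=\sum_JH_J(\bar\theta_J,v_J)\ge0 .
\]
Since $\E\nabla W_J(\bar\theta_J)=0$, (E2) and \eqref{eq:R} give $|T|\le C_1\sqrt\tau\,R_I(v)$, where $C_1$ does not depend on $\lambda$. The optimality of $\wh f$ and \eqref{eq:dec} give
\begin{equation}\label{eq:basic}
T+H\le\lambda\big(R_I(v_S)-R_I(v_{S^c})\big).
\end{equation}
In Models M and R, take $C_\lambda\ge2C_1$. Then $T+H\ge-\frac\lambda2R_I(v)$, so $R_I(v_{S^c})\le3R_I(v_S)$. In Model G this last inequality is trivial, as $S^c$ is empty. In all cases, therefore,
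\[
R_I(v)\le4\sqrt{|S|}\,\|v\|_I .
\]
We may apply (E3), by (E4) in Model G. Together with \eqref{eq:R} and \eqref{eq:basic}, it yields
\[
\frac c2\|v\|_I^2\le c\Big(\|v\|_I^2-\frac{R_I(v)^2}{32|S|}\Big)\le H\le|T|+\lambda R_I(v)\lesssim\sqrt\Gamma\,\|v\|_I .
\]
Consequently
\[
\|v\|_I^2\lesssim\Gamma,\qquad R_I(v)\lesssim\sqrt{\s\Gamma},\qquad|W_I(\wh f)-W_I(\bar f)|\lesssim\Gamma .
\]
Now \eqref{eq:oracle} follows from (E1) on each piece and from $D^2\le2\|v\|_I^2+2\|\bar f-\theta^*\|_I^2$. Finally, $\bar f-\theta^*$ is supported on $S$, so $R_I(\wh f-\theta^*)\le R_I(v)+\sqrt{|S|}\,(D+\|v\|_I)$. This proves \eqref{eq:oracleR}.
\end{proof}

\begin{lemma}[A missed change]\label{lem:two}
Let $1\le r\le\Delta$ be an integer. If $f$ is constant on $J=(\eta_k-r,\eta_k+r]$, then $\|f-\theta^*\|_J^2\ge r\kappa^2/2$.
\end{lemma}

\begin{proof}
Every $\theta$ satisfies $\|\theta-\theta^*_{\eta_k}\|^2+\|\theta-\theta^*_{\eta_k+1}\|^2\ge\kappa_k^2/2$.
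\end{proof}

\section{The divide step}\label{app:divide}

\begin{proof}[Proof of Theorem~\ref{thm:divide}]
We work on $\mathcal E$. Replacing $\F(I)$ by $G(I)=\F(I)-\sum_{i\in I}\ell_i(\theta_i^*)$ shifts the objective of every partition by the same amount. For the purpose of the proof, when $|I|<m$ let $\wh\theta_I=\theta_i^*$ for some $i\in I$. Then, for every $I$ and every $\theta\in\Theta$,
\begin{equation}\label{eq:G}
c\|\wh\theta_I-\theta^*\|_I^2-C\Gamma\le G(I)\le C\|\theta-\theta^*\|_I^2+C\Gamma .
\end{equation}
For $|I|\ge m$ this is \eqref{eq:oracle}. For $|I|<m$ it follows from (E5), because $\|\wh\theta_I-\theta^*\|_I^2\lesssim m\kappa^2\lesssim\Gamma$ by \eqref{eq:mk}.

\medskip\noindent{\bf Step 1: one comparison.}
Let $\wh f$ equal $\wh\theta_I$ on each estimated segment $I$, and let $D=\|\wh f-\theta^*\|_{(0,n]}$. Move each $\eta_k$ to a nearest grid point. By \eqref{eq:gamma} we have $h<\Delta/2$, so this gives a grid partition with $K$ breaks. The step function with these breaks and the true values differs from $\theta^*$ at no more than $Kh$ indices, each time by at most $A\kappa$. The estimated partition is at least as good as this one, so \eqref{eq:G} gives
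\[
cD^2-C\Gamma(\wh K+1)+\gamma\wh K\le CKhA^2\kappa^2+C\Gamma(K+1)+\gamma K .
\]
Rearranging, for a constant $C_2$,
\begin{equation}\label{eq:master}
cD^2+(\gamma-C\Gamma)(\wh K-K)\le C_2(\Gamma+h\kappa^2).
\end{equation}

\medskip\noindent{\bf Step 2: reading off the result.}
If $C_0>C+C_2$, then $\gamma-C\Gamma$ exceeds the right-hand side of \eqref{eq:master}. Hence $\wh K\le K$.

Since $\wh K-K\ge-K$, the same display gives $cD^2\le(K+1)\gamma\le(K+1)\Delta\kappa^2/C_0$. Let $d_k$ be the distance from $\eta_k$ to $\{\wh\eta_0,\dots,\wh\eta_{\wh K+1}\}$. The sequence $\wh f$ is constant on $(\eta_k-d_k,\eta_k+d_k]$. For large $C_0$, Lemma~\ref{lem:two} therefore gives
\begin{equation}\label{eq:dk}
d_k\wedge\Delta\le2D^2/\kappa^2\le\Delta/6 .
\end{equation}
So every $\eta_k$ has an estimate within distance $\Delta/6$. These $K$ estimates are distinct, and none of them is $0$ or $n$. Hence $\wh K=K$ and $|\wh\eta_k-\eta_k|=d_k\le\Delta/6$.

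Finally, with $\wh K=K$, \eqref{eq:master} reads $D^2\lesssim\Gamma+h\kappa^2$. Then \eqref{eq:dk} gives $d_k\lesssim\Gamma/\kappa^2+h$.
\end{proof}

\section{Penalized local refinement}\label{app:conquer}

\begin{proof}[Proof of Theorem~\ref{thm:conquer}]
We work on $\mathcal E$, where $\wh K=K$ and $\max_j|\wh\eta_j-\eta_j|\le\Delta/6$ by Appendix~\ref{app:divide}. Fix $k$, and write $\eta=\eta_k$, $\theta_-=\theta^*_\eta$ and $\theta_+=\theta^*_{\eta+1}$. The window $I=(a,b]$ satisfies
\[
\eta_{k-1}\le a\le\eta-\Delta/2,\qquad\eta+\Delta/2\le b\le\eta_{k+1}.
\]
Both $\eta-a$ and $b-\eta$ are at least $m$. In Model M this is because they are positive integers. In Models R and G it follows from \eqref{eq:mk} and $\Delta\kappa^2\ge C_0^2\Gamma$. Thus $\theta^*$ is a competitor in the first minimization of Algorithm~\ref{alg:conquer}.

\medskip\noindent{\bf Step 1: the fitted parameters.}
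Let $\wh f$ be the minimizing sequence, and let $D=\|\wh f-\theta^*\|_I$. Proposition~\ref{prop:oracle} applies to $\wh f$, with the pieces cut at $\check\eta$. We compare $\wh f$ with $\theta^*$, for which $W_I(\theta^*)=0$. By \eqref{eq:oracle}, \eqref{eq:dec} and \eqref{eq:R},
\[
cD^2-C\Gamma\le W_I(\wh f)\le\zeta\big(R_I(\theta^*)-R_I(\wh f)\big)\le\zeta\sqrt{|S|}\,D\lesssim\sqrt\Gamma\,D .
\]
Hence $D^2\lesssim\Gamma$, and \eqref{eq:oracleR} gives $R_I(\wh f-\theta^*)^2\lesssim\s^2\tau$.

If $|\check\eta-\eta|\ge\Delta/4$, then Lemma~\ref{lem:two} with $r=\lceil\Delta/4\rceil$ gives $D^2\ge\Delta\kappa^2/8\ge C_0^2\Gamma/8$. This is impossible for large $C_0$. So $\wh f-\theta^*$ equals each of $\wh\theta_--\theta_-$ and $\wh\theta_+-\theta_+$ on at least $\Delta/4$ indices. By \eqref{eq:R},
\begin{equation}\label{eq:delta}
\delta:=\max_\pm\|\wh\theta_\pm-\theta_\pm\|_1\quad\text{satisfies}\quad\delta^2\lesssim\frac{\s^2\tau}\Delta\le\frac{\kappa^2}{C_0\tau}.
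\end{equation}

\medskip\noindent{\bf Step 2: the scan with known parameters.}
Let $J_r=(\eta,\eta+r]$ for $0\le r\le\eta_{k+1}-\eta$. By Lemma~\ref{lem:one}(a), the process $\exp\{cr\kappa^2-t_0W_{J_r}(\theta_-)\}$ is a supermartingale in $r$, under the original probability measure. Let $x=\log(4K/\alpha)$. By (F5), except with probability $\alpha/(4K)$,
\begin{equation}\label{eq:ville}
t_0W_{J_r}(\theta_-)\ge cr\kappa^2-x\qquad\text{for all such }r .
\end{equation}
The same holds for $\theta_+$ on the intervals $(\eta-r,\eta]$ with $r\le\eta-\eta_{k-1}$. These $2K$ events and $\mathcal E$ hold together with probability at least $1-\alpha/2-n^{-3}\ge1-(\alpha\vee n^{-1})$. Assume that they do.

\medskip\noindent{\bf Step 3: the plug-in scan.}
Suppose that $\wt\eta_k=\eta+r$ with $r\ge1$; the case $\wt\eta_k<\eta$ is symmetric. Put $J=J_r$. Comparing $\wt\eta_k$ with $\eta$ in the second minimization gives $W_J(\wh\theta_-)\le W_J(\wh\theta_+)$. Since $W_J(\theta_+)=0$,
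\[
W_J(\theta_-)\le\sum_\pm\big|W_J(\wh\theta_\pm)-W_J(\theta_\pm)\big|\lesssim r\kappa\delta+\tau\sqrt r\,\delta+r\tau\delta^2 .
\]
The last bound is the Taylor expansion at $\theta_\pm$. Its three terms come from the mean of the gradient (Lemma~\ref{lem:one}(b)), the centered gradient (E2) and the remainder (E3). In Model G, (E3) applies because $\wh\theta_\pm\in\Theta$ by (E4).

Combining this with \eqref{eq:ville},
\[
r\kappa^2\le C\big(x+r\kappa\delta+r\tau\delta^2+\tau\sqrt r\,\delta\big).
\]
By \eqref{eq:delta}, $C(r\kappa\delta+r\tau\delta^2)\le r\kappa^2/4$ when $C_0$ is large. Also $C\tau\sqrt r\,\delta\le r\kappa^2/4+C^2\tau^2\delta^2/\kappa^2$. Therefore
\[
r\kappa^2\lesssim x+\frac{\tau^2\delta^2}{\kappa^2}\lesssim\log\frac e\alpha+\frac{\s^2\tau^3}{\Delta\kappa^2},
\]
which is the claim for $\sigma=1$.
\end{proof}

\end{document}
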